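# On Gaussian and non-Gaussian large deviations of the singular values of an auto-covariance matrix in the ultra-dimensional regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_T$ be the sample auto-covariance matrix, at a fixed lag $s\ge1$, of $p$-dimensional vectors with i.i.d. standardised entries having a moment of order above four. When $p\to\infty$ and $p/T\to0$, the singular values of $\sqrt{T/p}\,X_T$ follow the quarter law and the largest one tends to 2. We study the probability of deviating from these limits. First, we give a necessary and sufficient condition, linking the tail of the entries to $(p,T)$, for either statistic to have the same large deviations as for a square Gaussian matrix. For tails $\exp\{-(c_0+o(1))x^\alpha\}$ with $0<\alpha<2$, the condition is $T\gg p^{4/\alpha-1}$. Second, for such tails and $T\ll p^{4/\alpha-1}$, we prove a large deviation principle for the singular value distribution at speed $p(pT)^{\alpha/4}$. We also find the exact upper tail exponent of the largest singular value, both in this range and at the threshold.

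## 1. Introduction

Fix an integer $s\ge1$. Let $\varepsilon_t=(\varepsilon_{it})_{1\le i\le p}$, $1\le t\le T+s$, be vectors whose entries are independent copies of a real variable $\xi$ with mean 0 and variance 1, and put
$$X_T=\frac1T\sum_{t=1}^{T}\varepsilon_{t+s}\varepsilon_t^\top .$$
Singular values of such auto-covariance matrices are used to count the factors of a high-dimensional time series (Lam and Yao, 2012). Their limits for $p/T\to c>0$ were found by Li, Pan and Yao (2015) and Wang and Yao (2016). Wang and Yao (2015) treated the *ultra-dimensional regime*
$$p\to\infty,\qquad p/T\to0, \tag{1.1}$$
where the proper normalisation is
$$Y=\sqrt{T/p}\,X_T=a^{-2}\sum_{t=1}^T\varepsilon_{t+s}\varepsilon_t^\top,\qquad a=(pT)^{1/4}.$$
Under a fourth moment condition, they showed that the singular value distribution of $Y$ tends to the quarter law $G$, with density $\pi^{-1}\sqrt{4-x^2}$ on $[0,2]$. With a moment of order $4+\nu$, they showed that $\|Y\|\to2$. Neither limit depends on the law of $\xi$ or on the rate in (1.1). We ask how far these theorems can be strengthened: how unlikely is a deviation, and when is the answer still universal?

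For Gaussian matrices, large deviation principles (LDPs) for the spectral distribution go back to Ben Arous and Guionnet (1997) and Hiai and Petz (1998). Jiang and Li (2015) obtained one for Gaussian sample covariance matrices with $T\gg p^2$. For the largest eigenvalue of Wigner and proportional Wishart matrices, Guionnet and Husson (2020) extended the Gaussian rate to sharp sub-Gaussian entries. It does not extend to all sub-Gaussian Wigner matrices (Augeri, Guionnet and Husson, 2021).

The works closest to ours concern stretched exponential entries: Bordenave and Caputo (2014) and Augeri (2016) for Wigner matrices, and Groux (2017) for proportional sample covariance matrices. In those models large entries always give the cheapest deviations. We know of no published LDP for $X_T$ under (1.1).

In this regime two mechanisms compete. Slightly biasing all the observations moves one singular value at a logarithmic cost of order $p$. Alternatively, two entries of size $a$, placed $s$ time units apart, change $Y$ by order one. A single entry would need size $\sqrt T\gg a$ to do the same. This suggests a threshold like the one for sums of stretched exponential variables (Nagaev, 1969), beyond which clusters of large entries govern the deviations.

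Section 2 locates the threshold exactly, for every law with $4+\nu$ moments and every sequence satisfying (1.1). Section 3 computes the rates beyond it for stretched exponential tails. There the whole spectrum is moved by a long chain of large entries passing through different coordinates, whereas the largest singular value is moved by a burst in one coordinate. At the threshold itself we determine the upper tail exponent of $\|Y\|$, but not the rate function of the singular value distribution. The truncation arguments are collected in two appendices.

## 2. The range of Gaussian large deviations

Let $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$ be the singular values of $A$, and put
$$\mu_k(A)=\frac1k\sum_{j\le k}\delta_{\sigma_j(A)},\qquad \|A\|_{(k)}=\sum_{j\le k}\sigma_j(A).$$
Throughout, $k$ is either $1$ or $p$, and probability measures on $[0,\infty)$ carry the weak topology. Define
$$I(\mu)=\frac12\iint\Big(\frac{x^2+y^2}2-\log|x^2-y^2|\Big)\mu(dx)\mu(dy)-\frac34,\qquad J(x)=\int_2^x\sqrt{y^2-4}\,dy,$$
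with $J=\infty$ on $[0,2)$. Finally, let $h(x)=-\log\mathbb P(|\xi|>x)$ and
$$\kappa=\sqrt{\frac Tp}\ \inf_{2\le x\le a}\frac{h(x)}{x^2}\in(0,\infty].$$

**Theorem 2.1.** Assume that

(a) $\mathbb E\xi=0$, $\mathbb E\xi^2=1$ and $\mathbb E|\xi|^{4+\nu}<\infty$ for some $\nu>0$;

(b) $(p,T)$ runs through a sequence satisfying (1.1).

Then the following statements are equivalent.

1. $\mu_p(Y)$ satisfies the LDP with speed $p^2$ and rate function $I$.
2. $\|Y\|$ satisfies the LDP with speed $p$ and rate function $J$.
3. $\kappa\to\infty$.

**Remark 2.1.** For the usual tails the criterion reads as follows.

| Tail of $\xi$ | $\kappa\to\infty$ if and only if |
|---|---|
| sub-Gaussian | $T\gg p$ (always) |
| $h(x)\asymp x^\alpha$, $0<\alpha<2$ | $T\gg p^{4/\alpha-1}$ |
| $h(x)\asymp\log^2x$ | $\log^2T\gg p$ |
| $h(x)\asymp\log x$ | $\log T\gg p$ |

Only sub-Gaussian laws satisfy it for all sequences (1.1). Indeed, if $x_n\to\infty$ and $\delta_n=h(x_n)/x_n^2\to0$, then $p_n=\lceil x_n^2\rceil$ and $T_n=\lceil p_n/\delta_n^2\rceil$ give $\kappa\le2$ for large $n$.

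Let $W$ be a $p\times p$ matrix of independent $N(0,1/p)$ entries, independent of everything else. Its singular values have density proportional to $\prod_{i<j}|x_i^2-x_j^2|\,e^{-p\sum x_i^2/2}$. Statements 1 and 2 are known for $W$, and both rate functions are good. See Eichelsbacher and Stolz (2008, Theorem 3.1) for the first, and Majumdar and Vergassola (2009) and Guionnet and Husson (2020) for the second.

To compare $Y$ with $W$, let $\mathcal F_k$ be the class of functions $F:\mathbb R^{p\times p}\to[0,k]$ such that
$$|F(A)-F(A')|\le\min\{\|A-A'\|_{(k)},\ \operatorname{rank}(A-A')\}.$$
For random matrices $U,V$ and a sequence $w\to\infty$, write $U\approx_wV$ if, for both values of $k$ and every $L>0$,
$$\sup_{F\in\mathcal F_k}\big|\log\mathbb Ee^{LwF(U)}-\log\mathbb Ee^{LwF(V)}\big|=o(wk). \tag{2.1}$$
The theorem rests on two assertions.

**(I).** If $\kappa\to\infty$, then $Y\approx_pW$.

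**(II).** If $\kappa$ is bounded and $M\ge10^4$ is fixed, then for large $p$ and $r\in\{8,p\}$,
$$\mathbb P\big(\sigma_{\lceil r/2\rceil}(Y)\ge M/4\big)\ge\tfrac14e^{-24M\kappa pr}.$$

Subsection 2.1 shows that $\approx_p$ transfers LDPs. So by (I), statement 3 implies statements 1 and 2.

If statement 3 fails, pass to a subsequence on which $\kappa$ is bounded. The exponent in (II) is linear in $M$, while $J(M/4)\sim M^2/32$. Taking $r=8$ and $M$ large contradicts statement 2. Next, the inequality $\log|x^2-y^2|\le(x^2+y^2)/4+\log4-1$ gives $I(\mu)\ge\frac14\int x^2d\mu-1$. Hence $I\ge M^2/128-1$ on the closed set $\{\mu:\mu([M/4,\infty))\ge1/2\}$. Taking $r=p$ contradicts statement 1.

### 2.1. Preliminary steps

We write $\langle A,A'\rangle=\operatorname{tr}A^\top A'$ and $\|A\|_F^2=\langle A,A\rangle$. Positive constants $c,C$ may change from line to line and never depend on $p,T$. The singular value inequalities we use are in Bhatia (1997), and the general facts on LDPs are in Dembo and Zeitouni (1998).

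*Transfer of deviations.* Following Bordenave and Caputo (2014), let $d(\mu,\mu')$ be the supremum of $|\int f\,d(\mu-\mu')|$ over functions $f$ with Lipschitz constant and total variation at most 1. This metric induces the weak topology. By Mirsky's inequality and interlacing, $F(A)=k(\delta-d(\mu_k(A),\mathcal A))_+$ belongs to $\mathcal F_k$ for every set $\mathcal A$ of measures and every $\delta\in(0,1)$. Thus $U\approx_wV$ implies, for every $L$,
$$\mathbb P(\mu_k(U)\in\mathcal A)\le e^{o(wk)}\big\{\mathbb P(d(\mu_k(V),\mathcal A)<\delta)+e^{-L\delta wk}\big\}. \tag{2.2}$$
Apply this to closed sets, and to small balls with $U$ and $V$ exchanged. It follows that an LDP with speed $wk$ and a good rate function passes from $\mu_k(V)$ to $\mu_k(U)$.

*Couplings.* Given $k,w,L$, call $U$ and $V$ *$\delta$-close* if, outside an event of probability $O(e^{-Lwk})$,
$$U-V=D+D'\quad\text{with}\quad\|D\|_{(k)}+\operatorname{rank}D'\le\delta k.$$
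Since $1\le e^{LwF}\le e^{Lwk}$, the left side of (2.1) is then at most $L\delta wk+O(1)$.

*Nets.* Let $\mathcal K_k$ consist of the products $H=H_1H_2^\top$, where $H_1,H_2$ are $p\times k$ matrices of operator norm at most 1. Then $\|A\|_{(k)}=\max_{H\in\mathcal K_k}\langle H,A\rangle$. Restricting each factor to a $1/4$-net of at most $9^{pk}$ points loses at most half of this maximum. So for a random matrix $A$ and $u>0$,
$$\mathbb Ee^{u\|A\|_{(k)}/2}\le e^{5pk}\sup_{H\in\mathcal K_k}\mathbb Ee^{u\langle H,A\rangle}. \tag{2.3}$$

*Arrays.* For $p\times(T+s)$ arrays $x,y$, put $Y(x,y)=a^{-2}\sum_{t\le T}x_{t+s}y_t^\top$ and $Y(x)=Y(x,x)$. Altering $N$ entries of $x$ changes $Y(x)$ by rank at most $2N$. We split $\{1,\dots,T\}$ into two *parity classes* according to the parity of $\lfloor(t-1)/s\rfloor$. Within a class the pairs $\{t,t+s\}$ are disjoint.

*Regular variables.* Call $\zeta$ *regular* if it has mean 0 and variance 1 and equals $\phi(g)$, where $g$ is standard normal, $\phi$ is smooth and $\phi'$ has compact support. We may realise $\xi$ as a function of $g$. By density of smooth compactly supported functions, $\xi$ is then a limit of regular variables in $L^q$ whenever $q\ge2$ and $\mathbb E|\xi|^q<\infty$.

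For regular $\zeta$, the variable $\tau=\phi'(g)e^{g^2/2}\int_g^\infty\phi(y)e^{-y^2/2}dy$ is bounded. Integration by parts gives, for smooth $f$,
$$\mathbb E[\zeta f(\zeta)]=\mathbb E[\tau f'(\zeta)],\qquad\mathbb E\tau=1. \tag{2.4}$$

### 2.2. Proof of Assertion (I)

Suppose that $\kappa\to\infty$ and take $w=p$. Appendix A shows that, for any $L$ and $\delta$, the matrix $Y$ is $\delta$-close to $Y(\zeta)$ for an i.i.d. array $\zeta$ with a fixed regular law. Assertion (I) is therefore a consequence of the next lemma. Its proof uses Gaussian interpolation with a Stein kernel; see Chatterjee (2009) and Nourdin, Peccati and Viens (2014) for these tools.

**Lemma 2.1.** Let $\zeta$ be an i.i.d. array with a fixed regular law, and let $w=O(p)$. Under (1.1), for every $L$ and uniformly in $F\in\mathcal F_k$,
$$\big|\log\mathbb Ee^{LwF(Y(\zeta))}-\log\mathbb Ee^{LwF(W)}\big|\le Cwk\sqrt{p/T}.$$

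*Proof.* We only use that $0\le F\le k$ and that $F$ is 1-Lipschitz for $\|\cdot\|_{(k)}$. By convolution we may assume that $F$ is smooth with bounded derivatives. Put $\Phi=e^{LwF}$ and $V_\theta=\cos\theta\,Y(\zeta)+\sin\theta\,W$ for $0\le\theta\le\pi/2$.

*Step 1: the derivative.* Set $\zeta_t=0$ for $t\notin[1,T+s]$, and let
$$D_{it}=\frac{\partial Y(\zeta)}{\partial\zeta_{it}}=a^{-2}(e_i\zeta_{t-s}^\top+\zeta_{t+s}e_i^\top).$$
Then $Y(\zeta)=\frac12\sum_{i,t}\zeta_{it}D_{it}$. Because $s\ge1$, the matrix $D_{it}$ does not involve column $t$. Define a random linear map by
$$\mathcal SA=\frac p2\sum_{i,t}\tau_{it}\langle D_{it},A\rangle D_{it}.$$
By (2.4) and Gaussian integration by parts, respectively, both $\sin\theta\,\mathbb E\langle Y(\zeta),\nabla\Phi(V_\theta)\rangle$ and $\cos\theta\,\mathbb E\langle\mathcal SW,\nabla\Phi(V_\theta)\rangle$ equal
$$\tfrac12\sin\theta\cos\theta\sum_{i,t}\mathbb E\big\{\tau_{it}\nabla^2\Phi(V_\theta)[D_{it},D_{it}]\big\}.$$
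Hence $\frac d{d\theta}\mathbb E\Phi(V_\theta)=\cos\theta\,\mathbb E\langle W-\mathcal SW,\nabla\Phi(V_\theta)\rangle$. Let $\mathbb E_\theta$ denote expectation under the density $\Phi(V_\theta)/\mathbb E\Phi(V_\theta)$, which is at most $e^{Cpk}$. We obtain
$$\Big|\frac d{d\theta}\log\mathbb E\Phi(V_\theta)\Big|\le Lw\,\mathbb E_\theta\|\mathcal SW-W\|_{(k)}. \tag{2.5}$$

*Step 2: concentration of $\mathcal S$.* Fix $A$ with $\|A\|\le1$ and $H\in\mathcal K_k$. With $\Theta_t=\operatorname{diag}(\tau_{it})_{i\le p}$,
$$\langle H,\mathcal SA\rangle=\frac1{2T}\sum_{t=1}^{T+s}Q_t,\qquad Q_t=(H\zeta_{t-s}+H^\top\zeta_{t+s})^\top\Theta_t(A\zeta_{t-s}+A^\top\zeta_{t+s}).$$
Given $\Theta_t$, the variable $Q_t$ is a quadratic form in independent bounded centred variables. Its matrix has operator norm at most $C$ and Frobenius norm at most $C\sqrt k$. Its conditional mean is
$$\sum_i\tau_{it}\big\{(AH^\top)_{ii}1_{t>s}+(A^\top H)_{ii}1_{t\le T}\big\},$$
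where the squares of the coefficients sum to at most $4k$. In particular $\mathbb E\langle H,\mathcal SA\rangle=\langle H,A\rangle$.

For a centred quadratic form in such variables, with matrix $N$, the Hanson–Wright inequality bounds the log moment generating function by $C\lambda^2\|N\|_F^2$ for $|\lambda|\le c/\|N\|$ (Rudelson and Vershynin, 2013). Together with Hoeffding's lemma for the conditional mean, this gives
$$\mathbb Ee^{\lambda(Q_t-\mathbb EQ_t)}\le e^{C\lambda^2k},\qquad|\lambda|\le c.$$
The $Q_t$ with a given value of $\lfloor t/s\rfloor$ modulo 3 are independent. By Hölder's inequality, the corresponding bound for $\sum_tQ_t$ is $e^{C\lambda^2kT}$. Choose $\lambda=a^2/(2T)$, which tends to 0, and apply (2.3):
$$\mathbb E\exp\big(\tfrac12a^2\|\mathcal SA-A\|_{(k)}\big)\le e^{Cpk}.$$
As $W$ is independent of $\mathcal S$, we may take $A=W/\|W\|$. Thus
$$R=\sqrt{T/p}\ \frac{\|\mathcal SW-W\|_{(k)}}{k\|W\|}$$
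satisfies $\mathbb Ee^{pkR/2}\le e^{Cpk}$. The same bound holds under $\mathbb E_\theta$ with a larger $C$. Jensen's inequality gives $\mathbb E_\theta e^{R/2}\le C$, and so $\mathbb E_\theta R^2\le C$.

*Step 3: the norm of $W$.* For $H\in\mathcal K_1$, translating $W$ by $H$ gives
$$\mathbb E\big[e^{p\langle H,W\rangle}\Phi(V_\theta)\big]=e^{p\|H\|_F^2/2}\,\mathbb E\Phi(V_\theta+\sin\theta\,H)\le e^{p/2+Lw}\,\mathbb E\Phi(V_\theta),$$
because $\|H\|_{(k)}\le1$. By (2.3) with $k=1$, we get $\mathbb E_\theta e^{p\|W\|/2}\le e^{Cp}$. Hence $\mathbb E_\theta\|W\|^2\le C$.

By the Cauchy–Schwarz inequality, the right side of (2.5) is at most $Cwk\sqrt{p/T}$. Integrating over $\theta$ finishes the proof. ∎

### 2.3. Proof of Assertion (II)

We plant pairs of large entries at lag $s$. Choose $x\in[2,a]$ with $a^2h(x)/x^2\le2\kappa p$. One of the intervals $E=\pm(y,2y]$, with $y=2^jx$ and $j\ge0$, satisfies $\mathbb P(\xi\in E)\ge2^{-j-2}e^{-h(x)}$. Chebyshev's inequality gives $\mathbb P(\xi\in E)\le4^{-j-1}$ and $e^{h(x)}\ge4$. Consequently $2^j\le e^{h(x)}$, and
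$$\mathbb P(\xi\in E)\ge e^{-3h(x)}.$$
Let $\mathcal T$ be the even parity class, of size $n\ge T/2$. Put $m=Ma^2/x^2\ge M$ and $q=m/n$. Since $m\le mh(x)\le2M\kappa p$, we have $q\to0$.

Define a law $\mathbb Q$ as follows. Independently for each $i\le r$ and $t\in\mathcal T$, with probability $q$, replace $(\varepsilon_{it},\varepsilon_{i,t+s})$ by two independent copies of $\xi$ conditioned on $E$. By convexity of relative entropy,
$$\operatorname{Ent}(\mathbb Q\,|\,\mathbb P)\le6rnq\,h(x)\le12M\kappa pr. \tag{2.6}$$

Work under $\mathbb Q$. Let $\bar\varepsilon$ be the array of the first $r$ rows after centring, and let $S=\sum_{t\le T}\bar\varepsilon_{t+s}\bar\varepsilon_t^\top$. These rows are i.i.d., so $S$ differs from the upper left $r\times r$ block of $a^2Y$ by rank at most 2.

Each entry of $\bar\varepsilon$ has variance at most $\omega=1+4qy^2$. The covariance matrix of a row splits into blocks of size at most 2, so its norm is at most $2\omega$. Therefore $\mathbb E_{\mathbb Q}S_{ij}^2\le4\omega^2T$ for $i\ne j$.

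The diagonal entries of $S$ have mean
$$\lambda=m(1-q)\,\mathbb E[\xi\mid\xi\in E]^2\ge my^2/2\ge Ma^2/2.$$
In $S_{ii}$, the terms with $t\in\mathcal T$ are independent, with second moments at most $\omega^2+16qy^4$. The other terms are centred and uncorrelated with each other, with variances at most $\omega^2$. Hence $\operatorname{Var}_{\mathbb Q}S_{ii}\le2T\omega^2+32my^4$. Using $\omega^2\le2+32q^2y^4$, we find for large $p$
$$\frac{\mathbb E_{\mathbb Q}\|S-\lambda I_r\|_F^2}{r\lambda^2}\le\frac{16pT\omega^2}{m^2y^4}+\frac{128}m\le\frac{32}{M^2}+\frac{2048p}T+\frac{128}M\le\frac1{32}.$$

So the event $\mathcal E=\{\|S-\lambda I_r\|_F^2\le r\lambda^2/16\}$ has $\mathbb Q(\mathcal E)\ge1/2$. On $\mathcal E$, at most $r/4$ singular values of $S-\lambda I_r$ exceed $\lambda/2$. At least $3r/4-2\ge r/2$ singular values of $Y$ are then at least $\lambda/(2a^2)\ge M/4$. Finally, combine (2.6) with the entropy inequality
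$$\mathbb Q(\mathcal E)\log\frac1{\mathbb P(\mathcal E)}\le\operatorname{Ent}(\mathbb Q\,|\,\mathbb P)+\log2.$$
This proves (II), and with it Theorem 2.1. ∎

## 3. Large deviations beyond the Gaussian range

In this section we keep conditions (a) and (b). We also assume that, for some $c_0>0$ and $0<\alpha<2$,
$$-\log\mathbb P(\xi>x)\sim-\log\mathbb P(|\xi|>x)\sim c_0x^\alpha,\qquad x\to\infty. \tag{3.1}$$
Put $v=c_0a^\alpha=c_0(pT)^{\alpha/4}$. Then $\kappa\asymp v/p$, so the Gaussian LDPs hold exactly when $v\gg p$.

For a probability measure $\pi$ on $[0,\infty)$, let $\Psi(\pi)$ be the image under $x\mapsto|x|$ of the free convolution of the symmetrisation of $\pi$ with the semi-circle law on $[-2,2]$. The map $\Psi$ is continuous and injective (Bercovici and Voiculescu, 1993). If deterministic matrices $A$ satisfy $\mu_p(A)\to\pi$, then
$$\mu_p(W+A)\to\Psi(\pi)\quad\text{in probability}; \tag{3.2}$$
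see Dozier and Silverstein (2007) and Benaych-Georges (2009).

**Theorem 3.1.** Assume (a), (b), (3.1) and $v/p\to0$. Then $\mu_p(Y)$ satisfies the LDP with speed $pv$ and good rate function
$$I_\alpha(\mu)=\begin{cases}\int y^{\alpha/2}\,\pi(dy),&\text{if }\mu=\Psi(\pi),\\ \infty,&\text{if $\mu$ is not in the range of $\Psi$.}\end{cases}$$

For the largest singular value, define
$$\Lambda_\alpha=\sup\Big\{\sum_{j\in\mathbb Z}z_jz_{j+1}:\ z_j\ge0,\ \sum_jz_j^\alpha\le1\Big\}\in(0,1].$$
For $x\ge2$ and $\theta\ge0$, let
$$\ell(x)=\frac{x+\sqrt{x^2-4}}2,\qquad J_\theta(x)=\int_2^x\Big(\ell(y)-\max\{\theta,1/\ell(y)\}\Big)_+dy.$$
Note that $J_0=J$.

**Theorem 3.2.** Assume (a), (b), (3.1) and $p/v\to\rho\in(0,\infty]$. Then for every $x>2$,
$$-\frac1v\log\mathbb P(\|Y\|\ge x)\longrightarrow\mathcal J(x)=\begin{cases}\inf_{\theta\ge0}\big\{(\theta/\Lambda_\alpha)^{\alpha/2}+\rho J_\theta(x)\big\},&\rho<\infty,\\[1mm] \big(\ell(x)/\Lambda_\alpha\big)^{\alpha/2},&\rho=\infty.\end{cases}$$

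**Remark 3.1.** The optimal burst changes shape at $\alpha=1$. For $\alpha\le1$,
$$\sum_jz_jz_{j+1}\le\Big(\sum_{j\text{ odd}}z_j\Big)\Big(\sum_{j\text{ even}}z_j\Big)\le4^{-1/\alpha},$$
and two equal neighbours attain this bound. Thus $\Lambda_\alpha=4^{-1/\alpha}$. For $1<\alpha<2$ no finite burst is optimal, because appending a small term $z$ gains order $z$ and costs only $z^\alpha$.

**Remark 3.2.** For Laplace entries of variance one, Theorems 2.1 and 3.2 give, for $x>2$,
$$-\log\mathbb P(\|Y\|\ge x)\sim\begin{cases}pJ(x),&T\gg p^3,\\ 2\sqrt{2\ell(x)}\,(pT)^{1/4},&p\ll T\ll p^3.\end{cases}$$

Both theorems come from separating the large entries, an idea of Bordenave and Caputo (2014). Set
$$b=(\log T)^{2/\alpha},\qquad B_{it}=\varepsilon_{it}1_{|\varepsilon_{it}|>b},\qquad Z=Y(B),\qquad\Xi=\sum_{i,t}|B_{it}/a|^\alpha.$$

**Proposition 3.1.** Assume (a), (b), (3.1) and $v=O(p)$. Then $Y\approx_vW+Z$.

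We first derive the theorems from this proposition. Two lemmas are needed.

**Lemma 3.1.** We have $\mathbb P(B=0)\to1$. For each fixed $\gamma\in(0,1)$ and all large $T$, we have $\mathbb Ee^{\gamma v\Xi}\le2$. Moreover,
$$\sum_j\sigma_j(Z)^{\alpha/2}\le\Xi,\qquad\|Z\|\le\Lambda_\alpha\Xi^{2/\alpha}. \tag{3.3}$$

*Proof.* By (3.1), both $\mathbb P(B_{11}\ne0)$ and $\mathbb Ee^{\gamma c_0|B_{11}|^\alpha}-1$ are at most $e^{-c\log^2T}$. There are at most $2T^2$ entries, which gives the first two claims.

Let $z_t$ be the Euclidean norm of the column $B_t/a$. Since $\alpha<2$, we have $\sum_tz_t^\alpha\le\Xi$. The matrix $Z$ is a sum of rank one matrices with norms $z_tz_{t+s}$. By Rotfel'd's inequality, $A\mapsto\sum_j\sigma_j(A)^{\alpha/2}$ is subadditive. Hence
$$\sum_j\sigma_j(Z)^{\alpha/2}\le\sum_t(z_tz_{t+s})^{\alpha/2}\le\Xi.$$
Also $\|Z\|\le\sum_tz_tz_{t+s}$. Apply the definition of $\Lambda_\alpha$ to each residue class modulo $s$, and sum using $2/\alpha\ge1$. ∎

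**Lemma 3.2.** Let $W_\theta=W+\theta e_1e_1^\top$ with $\theta\ge0$, and let $x>2$. Then $-p^{-1}\log\mathbb P(\|W_\theta\|\ge x)\to J_\theta(x)$. If $\theta>\ell(x)$, the probability tends to 1.

*Proof.* We adapt the argument of Maïda (2007) for Wigner matrices. Let $u,u'$ be independent uniform unit vectors. The singular values of $W_\theta$ are distributed as those of $W+\theta uu'^\top$. The density of the latter matrix with respect to the law of $W$ is $e^{-p\theta^2/2}\mathcal I(\theta)$, where
$$\mathcal I(\theta)=\mathbb E_{u,u'}e^{p\theta u^\top Wu'}\le e^{p\theta\|W\|}.$$

Let $\mathcal H$ be the symmetric $2p\times2p$ matrix with zero diagonal blocks and off-diagonal blocks $W,W^\top$. For a uniform unit vector $z\in\mathbb R^{2p}$,
$$\mathbb E_ze^{p\theta z^\top\mathcal Hz}=\mathbb E_\beta\,\mathcal I\big(2\theta\sqrt{\beta(1-\beta)}\big),\qquad\beta\sim\mathrm{Beta}(p/2,p/2).$$
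Here $\beta\to1/2$ in probability, and $\log\mathcal I$ is nondecreasing on $[0,\infty)$ and $p\|W\|$-Lipschitz. So this integral has the same exponential rate as $\mathcal I(\theta)$ when $\|W\|$ stays bounded.

Theorem 6 of Guionnet and Maïda (2005) evaluates that rate. Along any sequence of matrices with $\mu_p(W)\to G$ and $\|W\|\to y$, it gives
$$\frac1p\log\mathcal I(\theta)\to j(y)=\begin{cases}\theta^2/2,&\theta\le1/\ell(y),\\ \theta y-1-\log\theta-\frac12\int\log(y^2-t^2)\,G(dt),&\theta>1/\ell(y).\end{cases}$$
The function $j$ is continuous on $[2,\infty)$, with $j'=(\theta-1/\ell)_+$.

Deviations of $\mu_p(W)$ are negligible at speed $p$. The bound on $\mathcal I$ and the Gaussian tail of $\|W\|$ supply the moment condition in Varadhan's lemma. Hence $\|W_\theta\|$ satisfies the LDP with speed $p$ and rate $J-j+\theta^2/2$ on $[2,\infty)$.

Since $J'=\ell-1/\ell$, this rate has derivative $\ell-\max\{\theta,1/\ell\}$. Its minimum, necessarily 0, is attained only at $2$ if $\theta\le1$, and only at $\theta+1/\theta$ if $\theta>1$. Both claims follow. ∎

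*Proof of Theorem 3.1.* We first show that $\mu_p(Z)$ satisfies the LDP with speed $pv$ and good rate function $m(\pi)=\int y^{\alpha/2}d\pi$. The upper bound is immediate from Lemma 3.1, since $p\,m(\mu_p(Z))\le\Xi$.

For the lower bound it suffices, by approximation, to consider $\pi$ with finite support in $(0,\infty)$. Choose $y_1\le\dots\le y_p$ in this support, with empirical distribution tending to $\pi$. For large $p$ we have $ps\le T$. Consider the event that
$$a\sqrt{y_j}<\varepsilon_{j,js}\le(1+\delta)a\sqrt{y_j}\qquad(1\le j\le p)$$
and that all other entries of $B$ vanish. By (3.1), its probability is $\exp\{-pv(m(\pi)+o(1))\}$.

On this event $Z$ is a weighted shift matrix. Its nonzero singular values lie within a factor $(1+\delta)^2$ of the numbers $\sqrt{y_jy_{j+1}}$, $j<p$. Also $y_j=y_{j+1}$ for all but boundedly many $j$. For small $\delta$ and large $p$, the measure $\mu_p(Z)$ thus lies in any given neighbourhood of $\pi$. This proves the lower bound.

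By the contraction principle, $\Psi(\mu_p(Z))$ satisfies the LDP with rate $I_\alpha$. Put $\Delta=d(\mu_p(W+Z),\Psi(\mu_p(Z)))$. On $\{\Xi\le Mp\}$, the measure $\mu_p(Z)$ lies in a fixed compact set. So (3.2) and a subsequence argument show that $\mathbb E[\Delta\mid B]\to0$ uniformly on this event.

Given $B$, the variable $\Delta$ is a $p^{-1}$-Lipschitz function of $\sqrt p\,W$. Gaussian concentration and Lemma 3.1 yield, for all $\delta,M>0$ and large $p$,
$$\mathbb P(\Delta>\delta)\le e^{-\delta^2p^2/8}+2e^{-Mpv/2}.$$
As $v=o(p)$, the two random measures are exponentially equivalent at speed $pv$. Proposition 3.1 transfers the LDP from $\mu_p(W+Z)$ to $\mu_p(Y)$. ∎

*Proof of Theorem 3.2.* The function $\mathcal J$ is continuous on $(2,\infty)$; for finite $\rho$ this follows from $0\le J_\theta'\le\ell$. By Proposition 3.1 and (2.2), it is enough to prove the result for $W+Z$. Fix a small $\delta>0$.

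*Upper bound.* Fix $M$, and condition on $B$ with $\Xi\le M$ and $\|Z\|\le\theta$. By (3.3), $Z$ is within $\delta$ in operator norm of a matrix $Z'$ of bounded rank with $\|Z'\|\le\theta$.

Let $P,P'$ be the projections onto the ranges of $Z'$ and $Z'^\top$. Since $u^\top Z'u'\le\theta|Pu||P'u'|$,
$$\|W+Z'\|\le\max_{u_0,u_0'}\|W+\theta u_0u_0'^\top\|,$$
where $u_0,u_0'$ run over the unit spheres of two subspaces of bounded dimension. Finite nets and rotation invariance give
$$\mathbb P(\|W+Z\|\ge x\mid B)\le C\,\mathbb P(\|W_\theta\|\ge x-2\delta).$$

Apply this on each of the finitely many events $\{(j-1)\delta\le\Xi\le j\delta\}\cap\{\Xi\le M\}$, with $\theta=\Lambda_\alpha(j\delta)^{2/\alpha}$. Lemmas 3.1 and 3.2 give
$$\liminf-\frac1v\log\mathbb P(\|W+Z\|\ge x)\ge\min\{M,\ \mathcal J(x-2\delta)-\delta\}.$$
For $\rho=\infty$ we used that $J_\theta(y)>0$ whenever $y>2$ and $\theta<\ell(y)$. Now let $M\to\infty$ and $\delta\to0$.

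*Lower bound.* Given $\theta>0$, choose finitely many positive numbers $z_1,\dots,z_n$ with
$$\sum_{j<n}z_jz_{j+1}=\theta,\qquad\sum_jz_j^\alpha\le(\theta/\Lambda_\alpha)^{\alpha/2}+\delta.$$
Require $az_j<\varepsilon_{1,js}\le(1+\eta)az_j$ for $j\le n$, and require all other entries of $B$ to vanish. For small $\eta>0$ this forces $\|Z-\theta e_1e_1^\top\|\le\delta$. Hence
$$\mathbb P(\|W+Z\|\ge x)\ge e^{-v\{(\theta/\Lambda_\alpha)^{\alpha/2}+\delta+o(1)\}}\,\mathbb P(\|W_\theta\|\ge x+\delta).$$
If $\rho<\infty$, apply Lemma 3.2 and optimise over $\theta$. If $\rho=\infty$, the last probability tends to 1 for $\theta>\ell(x+\delta)$, and we let $\theta$ decrease to this value. In both cases $\delta\to0$ completes the proof. ∎

*Proof of Proposition 3.1.* Fix $k$, $L$ and $\delta$, and take $w=v$. Let $\varepsilon'_{it}=\varepsilon_{it}$ when $B_{it}=0$. Otherwise let $\varepsilon'_{it}$ be a fresh copy of $\xi$ conditioned on $|\xi|\le b$. The array $\varepsilon'$ is i.i.d. and independent of $B$. Its entries are bounded by $b$ and have mean $O(T^{-10})$.

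By Lemma 3.1, we have $\Xi\le2Lk$ outside an event of probability $2e^{-Lvk}$. Put $R=(2L/\delta)^{1/\alpha}$, and define entrywise
$$B^\circ=B\,1_{|B|\le Ra},\qquad B'=B^\circ-\varepsilon'1_{B\ne0}.$$
When $\Xi\le2Lk$, the array $\varepsilon-(\varepsilon'+B')=B-B^\circ$ has at most $\delta k$ nonzero entries, and
$$\|B^\circ\|_F^2\le2LR^{2-\alpha}ka^2,\qquad\|B'-B^\circ\|_F^2\le2Lkb^2a^\alpha=o(ka^2).$$
In general $\|Y(x,y)\|_{(k)}\le a^{-2}\|x\|_F\|y\|_F$. So on this event $\|Y(B')-Y(B^\circ)\|_{(k)}=o(k)$, and
$$Y=Y(\varepsilon')+Z+Y(B',\varepsilon')+Y(\varepsilon',B')+D+D', \tag{3.4}$$
with $\|D\|_{(k)}=o(k)$ and $\operatorname{rank}D'\le4\delta k$.

For the two mixed terms we use the inequality of Talagrand (1996). If $f$ is a convex $\lambda$-Lipschitz function of independent variables bounded by $b$, then
$$\mathbb P(f\ge\mathbb Ef+u)\le C\exp\{-cu^2/(\lambda b)^2\}. \tag{3.5}$$
Each parity class contributes to a mixed term a matrix $a^{-2}A_1A_2^\top$ or its transpose. Here $A_1$ consists of columns of $B'$, and $A_2$ consists of columns of $\varepsilon'$ at other times. Thus $A_1$ and $A_2$ are independent.

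Condition on $A_1$ with $\|A_1\|_F\le Ca\sqrt k$. The function $f(A_2)=a^{-2}\|A_1A_2^\top\|_{(k)}$ is convex, with Lipschitz constant at most $C\sqrt k/a$. Moreover,
$$\mathbb Ef\le a^{-2}\sqrt k\,\mathbb E\|A_1A_2^\top\|_F\le Ca^{-2}\sqrt{kp}\,\|A_1\|_F\le Ck(p/T)^{1/4}=o(k).$$
By (3.5), $\mathbb P(f>\delta k)\le Ce^{-cka^2/b^2}$. Since $a^2/b^2\gg v$, (3.4) shows that $Y$ and $Y(\varepsilon')+Z$ are $9\delta$-close.

Appendix B constructs an i.i.d. array $\zeta$ with a fixed regular law, independent of $B$, such that $Y(\varepsilon')$ and $Y(\zeta)$ are $\delta$-close. Conditionally on $B$, Lemma 2.1 applies to $F(\cdot+Z)\in\mathcal F_k$. It gives $Y(\zeta)+Z\approx_vW+Z$. As $\delta$ is arbitrary, the proposition follows. ∎

## Appendix A. Truncation, centring and regularisation in Assertion (I)

### A.1. A bilinear estimate

In the next lemma the sub-Gaussian constant $K$ restricts the range of $u$ but does not enter the exponent. This is what makes the condition on $\kappa$ exact.

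**Lemma A.1.** Let $(x_{it},y_{it})$ be i.i.d. pairs of centred variables with $L^4$ norms at most $\beta_1$ and $\beta_2$, respectively. Let $K\ge\max(\beta_1,\beta_2)$ satisfy $\mathbb Ee^{x_{11}^2/K^2}\le4$ and $\mathbb Ee^{y_{11}^2/K^2}\le4$. If $0<uK^2\sqrt{p/T}\le1/8$, then
$$\mathbb P\big(\|Y(x,y)\|_{(k)}>\delta k\big)\le\exp\big\{-pk\,(u\delta/2-5-32u^2\beta_1^2\beta_2^2)\big\}.$$

*Proof.* Put $q_j=\beta_j^2/K^2$ and $X=x_{11}$. Taylor's formula, the Cauchy–Schwarz inequality and $2|\lambda X|\le\lambda^2K^2+X^2/K^2$ give, for all real $\lambda$,
$$\mathbb Ee^{\lambda X}\le1+\tfrac12\lambda^2\beta_1^2\big(\mathbb Ee^{2|\lambda X|}\big)^{1/2}\le1+\lambda^2\beta_1^2e^{\lambda^2K^2/2}\le1+q_1(e^{\lambda^2K^2}-1).$$
The last expression is the moment generating function of $\sqrt2K\chi g$, with $\chi$ Bernoulli$(q_1)$ and $g$ an independent standard normal. The same holds for $y_{11}$, with $\chi'$ Bernoulli$(q_2)$.

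Let $H\in\mathcal K_k$ and $|\theta|K^2\le1/4$. Replace the coordinates of $x_{t+s}$, and then those of $y_t$, by independent variables of this form. Each replacement can only increase $\mathbb Ee^{\theta x_{t+s}^\top Hy_t}$.

The matrix $N=(2K^2\theta\chi_iH_{ij}\chi_j')$ has norm at most $1/2$. Integrating out the Gaussian variables gives $\det(I_p-N^\top N)^{-1/2}\le e^{\|N\|_F^2}$. Therefore
$$\mathbb Ee^{\theta x_{t+s}^\top Hy_t}\le\mathbb E\exp\Big(4K^4\theta^2\sum_{i,j}\chi_i\chi_j'H_{ij}^2\Big)\le\exp(16\theta^2\beta_1^2\beta_2^2k).$$
The second step uses $\mathbb Ee^{z\chi}\le e^{2q_1z}$ for $0\le z\le1$, and then its analogue for $\chi'$. The coefficients lie in $[0,1]$ because the rows and columns of $H$ have length at most 1.

The terms within a parity class are independent. The Cauchy–Schwarz inequality over the two classes, with $\theta=2u\sqrt{p/T}$, gives
$$\mathbb Ee^{up\langle H,Y(x,y)\rangle}\le e^{32u^2\beta_1^2\beta_2^2pk}.$$
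Conclude by (2.3) and Markov's inequality. ∎

Taking $u=2(L+6)/\delta$ shows that there is $c(\delta,L)>0$ such that
$$\beta_1\beta_2\le c(\delta,L)\ \text{ and }\ K^4p/T\le c(\delta,L)\quad\Longrightarrow\quad\mathbb P\big(\|Y(x,y)\|_{(k)}>\delta k\big)\le e^{-Lpk}. \tag{A.1}$$

### A.2. Truncation and centring

Assume $\kappa\to\infty$, and let $\hat\varepsilon_{it}=\varepsilon_{it}1_{|\varepsilon_{it}|\le a}$. Condition (a) gives $a^4\le Ce^{4h(a)/(4+\nu)}$, and the definition of $\kappa$ gives $h(a)\ge\kappa p$. So the number $N$ of truncated entries satisfies
$$\mathbb EN\le2a^4e^{-h(a)}\le Ce^{-\nu\kappa p/(4+\nu)}.$$
For integers $j\ge1$ we have $\mathbb P(N\ge j)\le(\mathbb EN)^j$. Hence $\mathbb P(N>\delta k)\le e^{-Lpk}$ for large $p$. Thus $Y$ and $Y(\hat\varepsilon)$ are $2\delta$-close.

Let $m=\mathbb E\hat\varepsilon_{11}$ and $\tilde\varepsilon_{it}=\hat\varepsilon_{it}-m$. An entrywise bound gives
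$$\|Y(\hat\varepsilon)-Y(\tilde\varepsilon)\|\le3a^3|m|\le3\,\mathbb E[\xi^41_{|\xi|>a}]\to0.$$

### A.3. Regularisation

Given $\eta\in(0,1)$, couple the entries with copies of a fixed regular variable so that $\|\tilde\varepsilon_{11}-\zeta_{11}\|_4\le\eta$ for large $p$. Put $\gamma=\min\{1,\kappa\sqrt{p/T}\}$. Then $\mathbb P(|\hat\varepsilon_{11}|>x)\le e^{4-\gamma x^2}$ for all $x\ge0$.

Since $\zeta$ is bounded, the entries of $\tilde\varepsilon$, $\zeta$ and $\tilde\varepsilon-\zeta$ satisfy the hypotheses of Lemma A.1 with $K^2=C/\gamma$. Moreover,
$$K^2\sqrt{p/T}=C\max\{\sqrt{p/T},\,1/\kappa\}\to0.$$
For $\eta$ small enough, (A.1) applies to both terms in
$$Y(\tilde\varepsilon)-Y(\zeta)=Y(\tilde\varepsilon-\zeta,\tilde\varepsilon)+Y(\zeta,\tilde\varepsilon-\zeta). \tag{A.2}$$
Hence $Y$ and $Y(\zeta)$ are $5\delta$-close, which suffices as $\delta$ is arbitrary.

## Appendix B. Centring and regularisation in Proposition 3.1

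Now let $\tilde\varepsilon=\varepsilon'-\mathbb E\varepsilon'$. As in Subsection A.2,
$$\|Y(\varepsilon')-Y(\tilde\varepsilon)\|\le3a^2b\,|\mathbb E\varepsilon'_{11}|\to0.$$
We have $\|\tilde\varepsilon_{11}-\varepsilon_{11}\|_5\to0$. So, given $\eta\in(0,1)$, there is a fixed regular law with a coupling such that $\|\tilde\varepsilon_{11}-\zeta_{11}\|_5\le\eta$ for large $p$. Draw each $\zeta_{it}$ from its conditional law given $\tilde\varepsilon_{it}$, using fresh randomness. Then $\zeta$ is independent of $B$.

It remains to bound the two terms in (A.2). Each has the form $Y(x,y)$, with centred entries bounded by $3b$. Their $L^5$ norms are at most $\beta_1$ and $\beta_2$, where $\{\beta_1,\beta_2\}=\{\eta,\|\xi\|_5+2\}$.

*Case 1: $T\ge b^5p$.* With $K=3b$ we have $K^4p/T\to0$. Since $v=O(p)$, (A.1) gives the required bound when $\eta$ is small.

*Case 2: $T<b^5p$.* Here $p/b^2\ge T/b^7\gg v$. Each parity class contributes a matrix $a^{-2}A_1A_2^\top$, with independent $p\times n$ matrices $A_1,A_2$ and $n\le T$. Let $N=\|A_2\|$ if $k=1$, and $N=\|A_2\|_F$ if $k=p$. With an absolute constant $C_0$,
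$$\mathbb EN\le C_0\beta_2\sqrt{kT},\qquad\mathbb E\big[\|A_1A_2^\top\|_{(k)}\mid A_2\big]\le C_0\beta_1\sqrt{pk}\,N.$$
For $k=p$ these are second moment computations. For $k=1$ they follow from Theorem 1.1 of Vershynin (2011). That theorem gives $\mathbb E\|DA\|\le C\|D\|(\sqrt m+\sqrt p)$ when $D$ is a fixed $m\times n$ matrix and $A$ is $n\times p$ with independent centred entries of $L^5$ norm at most 1.

The function $N$ is convex and 1-Lipschitz in $A_2$. The function $\|A_1A_2^\top\|_{(k)}$ is convex and $N$-Lipschitz in $A_1$. Two applications of (3.5) give
$$a^{-2}\|A_1A_2^\top\|_{(k)}\le4C_0^2\beta_1\beta_2k$$
outside an event of probability $Ce^{-c\eta^2pk/b^2}=O(e^{-Lvk})$. Thus in both cases $Y(\varepsilon')$ and $Y(\zeta)$ are $\delta$-close for small $\eta$.

## References

Augeri, F. (2016). Large deviations principle for the largest eigenvalue of Wigner matrices without Gaussian tails. *Electron. J. Probab.* 21.

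Augeri, F., Guionnet, A. and Husson, J. (2021). Large deviations for the largest eigenvalue of sub-Gaussian matrices. *Comm. Math. Phys.* 383.

Ben Arous, G. and Guionnet, A. (1997). Large deviations for Wigner's law and Voiculescu's non-commutative entropy. *Probab. Theory Related Fields* 108.

Benaych-Georges, F. (2009). Rectangular random matrices, related convolution. *Probab. Theory Related Fields* 144.

Bercovici, H. and Voiculescu, D. (1993). Free convolution of measures with unbounded support. *Indiana Univ. Math. J.* 42.

Bhatia, R. (1997). *Matrix Analysis*. Springer.

Bordenave, C. and Caputo, P. (2014). A large deviation principle for Wigner matrices without Gaussian tails. *Ann. Probab.* 42.

Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* 143.

Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.

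Dozier, R. B. and Silverstein, J. W. (2007). On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices. *J. Multivariate Anal.* 98.

Eichelsbacher, P. and Stolz, M. (2008). Large deviations for random matrix ensembles in mesoscopic physics. *Markov Process. Related Fields* 14. arXiv:math/0610811.

Groux, B. (2017). Asymptotic freeness for rectangular random matrices and large deviations for sample covariance matrices with sub-Gaussian tails. *Electron. J. Probab.* 22.

Guionnet, A. and Husson, J. (2020). Large deviations for the largest eigenvalue of Rademacher matrices. *Ann. Probab.* 48.

Guionnet, A. and Maïda, M. (2005). A Fourier view on the R-transform and related asymptotics of spherical integrals. *J. Funct. Anal.* 222.

Jiang, T. and Li, D. (2015). Approximation of rectangular beta-Laguerre ensembles and large deviations. *J. Theoret. Probab.* 28.

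Lam, C. and Yao, Q. (2012). Factor modeling for high-dimensional time series: inference for the number of factors. *Ann. Statist.* 40.

Li, Z., Pan, G. and Yao, J. (2015). On singular value distribution of large-dimensional autocovariance matrices. *J. Multivariate Anal.* 137.

Maïda, M. (2007). Large deviations for the largest eigenvalue of rank one deformations of Gaussian ensembles. *Electron. J. Probab.* 12.

Majumdar, S. N. and Vergassola, M. (2009). Large deviations of the maximum eigenvalue for Wishart and Gaussian random matrices. *Phys. Rev. Lett.* 102.

Nagaev, A. V. (1969). Integral limit theorems taking large deviations into account when Cramér's condition does not hold. I. *Theory Probab. Appl.* 14.

Nourdin, I., Peccati, G. and Viens, F. (2014). Comparison inequalities on Wiener space. *Stochastic Process. Appl.* 124.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.* 18.

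Talagrand, M. (1996). A new look at independence. *Ann. Probab.* 24.

Vershynin, R. (2011). Spectral norm of products of random and deterministic matrices. *Probab. Theory Related Fields* 150.

Wang, Q. and Yao, J. (2015). On singular values distribution of a large auto-covariance matrix in the ultra-dimensional regime. *Random Matrices Theory Appl.* 4, 1550015. arXiv:1501.06641.

Wang, Q. and Yao, J. (2016). Moment approach for singular values distribution of a large auto-covariance matrix. *Ann. Inst. Henri Poincaré Probab. Stat.* 52.
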